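\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\N}{\mathsf{N}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\lCE}{\mathsf{lCE}}
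\newcommand{\gCE}{\mathsf{gCE}}
\newcommand{\uCE}{\overline{\mathsf{gCE}}}
\newcommand{\dCE}{\mathsf{dCE}}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\ssCE}{\mathsf{ssCE}}
\newcommand{\psCE}{\mathsf{psCE}}
\newcommand{\vsCE}{\mathsf{vsCE}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{On Local and Global Multi-Class Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor over $k$ labels assigns a probability to each of the $2^k$ subsets of labels. We study the following question: \emph{can we measure, in time polynomial in $k$, how far these probabilities are from those of a single perfectly calibrated predictor?} Gopalan, Hu and Rothblum gave an efficient \emph{local} guarantee, which compares each subset with its own calibrated predictor. They also showed that measuring the $\ell_1$ distance to a single calibrated predictor takes $\exp(k)$ samples.

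We show that the answer is yes for the \emph{global distance to calibration}: the least $\delta$ such that one canonically calibrated predictor has expected disagreement at most $\delta$ on every subset. This distance can be estimated up to a constant factor and an additive $\eps$ in time $k^{O(1/\eps^2)}$. The exponent is optimal unconditionally, and removing the constant factor is NP-hard. The global distance is quadratically related to a semidefinite relaxation of subset smooth calibration, with constants independent of $k$. The dual of this relaxation is a random walk on predictions that produces the calibrated predictor by post-processing. Thus the theory of consistent calibration measures extends from two labels to many.

The local notion behaves very differently. It can tend to zero while the global distance stays constant. Consistency on every $q$ subsets implies consistency on all subsets up to an error of order $\sqrt{\log k/q}$, and this is tight. Finally, although the local notion is the weaker one, it is NP-hard to distinguish a constant local error from an arbitrarily small one.
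\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

To say that a predictor is nearly calibrated, we need a measure of miscalibration and a reason to trust it. For binary outcomes, B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23} supplied both. They took the distance to the nearest perfectly calibrated predictor as the ground truth, and called a measure \emph{consistent} if it is polynomially related to this distance. They then showed that efficiently computable measures, including smooth calibration \cite{KF08}, are consistent. Modern classifiers often have thousands of labels, and one would like the same theory for them.

\paragraph{Multi-class calibration.}
With $k$ labels, a prediction is a vector $\bv$ in the simplex $\Delta_k$, and an outcome is a one-hot vector $\by$. The predictor is \emph{canonically calibrated} if $\E[\by\mid\bv]=\bv$. A downstream user typically asks whether the label lies in some set $T\subseteq[k]$, and reads off the probability $\bv(T)=\sum_{j\in T}\bv_j$.

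Gopalan, Hu and Rothblum \cite{GHR24} introduced subset smooth calibration and projected smooth calibration to serve all such users, and showed how to achieve them in time polynomial in $k$ for any fixed error. Their guarantee is local. For every $T$ there is a calibrated binary predictor $p_T^*$ close to $\bv(T)$. They pointed out that the predictors $p_T^*$ may be inconsistent with one another, and asked whether one can instead measure closeness to one calibrated predictor that works for all $T$. They formalized this by the expected $\ell_1$ distance, and proved that every measure consistent with that distance needs $\exp(k)$ samples.

However, the $\ell_1$ distance demands more than consistency. It also lets the set $T$ be chosen anew on every input, after both predictions have been seen. The lower bound does not tell us which of these two demands is expensive. This leaves the following question:
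\begin{center}
\emph{Can closeness on every subset to a single perfectly calibrated predictor\\ be measured with time and samples polynomial in $k$?}
\end{center}
We show that it can. In fact, asking for consistency is what makes efficient measurement possible, because the local error is NP-hard to measure even very crudely.

\subsection{Our Contributions}

Let $\D$ be the distribution of $(\bv,\by)$. Below, $\bu$ ranges over random predictions, jointly distributed with $(\bv,\by)$, that satisfy $\E[\by\mid\bu]=\bu$. We encode a set $T$ by its sign vector $\ba\in\{\pm1\}^k$, so that $\ip{\ba}{\bu-\bv}=2(\bu(T)-\bv(T))$. There are three places to put the maximum over subsets.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Distance & Definition & Cost of approximating it\\
\hline
local, $\lCE$ & $\max_{\ba}\ \inf_{\bu}\ \E|\ip{\ba}{\bu-\bv}|$ & NP-hard (this work)\\
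global, $\gCE$ & $\inf_{\bu}\ \max_{\ba}\ \E|\ip{\ba}{\bu-\bv}|$ & $k^{\Theta(1/\eps^2)}$ time and samples (this work)\\
$\ell_1$, $\dCE$ & $\inf_{\bu}\ \E\max_{\ba}|\ip{\ba}{\bu-\bv}|$ & $\exp(\Omega(k))$ samples \cite{GHR24}\\
\hline
\end{tabular}
\end{center}

We have $\lCE\le\gCE\le\dCE$. The first and last rows are the notions of \cite{GHR24}: the first is the subset smooth calibration error, up to a factor of $4$. The middle row adds to the first exactly the requirement that all the $p_T^*$ come from one calibrated predictor. It has the following properties.

\medskip\noindent{\bf Property (1): efficient measurement.}

\begin{theorem}[Informal statement of Theorems \ref{thm:estimate} and \ref{thm:sample}]\label{thm:intro}
With $k^{O(1/\eps^2)}$ time and samples, one can compute a number between $\gCE(\D)-\eps$ and $6\,\gCE(\D)+\eps$. Distinguishing perfect calibration from $\gCE(\D)\ge\eps$ requires $k^{\Omega(1/\eps^2)}$ samples.
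\end{theorem}

The estimator solves one semidefinite program, of size polynomial in $k$ and the number of samples $n$. For every $n$, its value is an upper bound on $\gCE(\D)$ up to an error $O(1/\sqrt n)$ that does not depend on $k$. The large sample is needed only to make this bound tight in the worst case. Some multiplicative slack is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:apx}).

\medskip\noindent{\bf Property (2): a smooth characterization and a calibrated post-processing.}
Subset smooth calibration assigns a bit to each label and tests the residual against a scalar Lipschitz function. Replacing the bits and the scalars by vectors gives a semidefinite relaxation, which we call the \emph{vector smooth calibration error} $\vsCE$. This relaxation measures global consistency.

\begin{theorem}[Informal statement of Theorem \ref{thm:vector}]
For every $k$ and $\D$,
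\[
\tfrac19\vsCE(\D)\le\gCE(\D)\le3\sqrt{\vsCE(\D)}.
\]
The upper bound is achieved by a perfectly calibrated randomized post-processing of $\bv$.
\end{theorem}

The last sentence matters because, in the definition of $\gCE$, the variable $\bu$ may depend on the outcome. The theorem gives a predictor that one can actually run. It can be learned from polynomially many samples (Corollary~\ref{cor:recalibrate}).

\medskip\noindent{\bf Property (3): guarantees beyond subsets.}
The same $\bu$ serves every user who embeds the labels in the unit ball of a Euclidean space of any dimension, at a constant factor in the error. It serves every decision maker with $m$ actions at a factor $O(\sqrt m)$. Both facts follow from Grothendieck's inequality (Lemma~\ref{lem:groth}).

\paragraph{Where the exponential barrier lies.}
One can define a global distance for users who embed the labels in any Banach space. We show that either this distance can be estimated from polynomially many samples, or it is \emph{equal} to $\dCE$ (Theorem~\ref{thm:dichotomy}). So within this family, the barrier of \cite{GHR24} is the only obstacle to polynomial sample complexity. For decision makers with $m$ actions, the sample complexity is $k^{\Theta(\log(2m)/\eps^2)}$ (Theorem~\ref{thm:sample}).

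\paragraph{From local to global.}
Suppose that any $q$ subsets can be explained by a common calibrated predictor. We determine how large $q$ must be before one predictor explains them all.

\begin{theorem}[Informal statement of Theorem \ref{thm:glue}]
Consistency on every $q$ subsets implies global consistency up to an additive $O(\sqrt{\log k/q})$, and this rate is tight. There are predictors with projected smooth calibration error at most $1/k$ whose global distance is $\Omega(1)$.
\end{theorem}

\paragraph{Hardness of the local notions.}

\begin{theorem}[Informal statement of Theorem \ref{thm:hard}]
For every $\delta>0$, it is NP-hard to distinguish subset smooth calibration error at least $1/50$ from projected smooth calibration error at most $\delta$.
\end{theorem}

Hence no efficient measure is consistent with the local distance, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is compatible with the auditor of \cite{GHR24}. That auditor finds a witness whenever the projected smooth error is large, but it may also find one when this error is tiny. Our theorem shows that such one-sidedness cannot be avoided.

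\subsection{Further Discussion of Related Work}

The closest works are \cite{BGHN23,GHR24}. Our definitions extend the lower and upper distances of \cite{BGHN23}, with randomization allowed in the latter. The lower bound of \cite{GHR24} for $\dCE$ stands, and we reuse its birthday argument. The global distance strengthens their guarantee for subsets. We do not claim that it bounds the projected smooth error, which uses a different projection for each label.

For two labels, \cite{GSTT26} study smooth calibration through an earth mover's distance, and \cite{GSTT26,Qia26} prove hardness results for accurately computing or estimating distances to calibration. Our hardness results are of a different kind, since they come from the number of labels. Randomized post-processing of smoothly calibrated binary predictors is studied in \cite{HWY25}.

For many labels, there are kernel tests of calibration \cite{WLZ19}, algorithms for decision calibration \cite{ZKS21,TWWZ25}, and sample-efficient recalibration under $\ell_p$ error \cite{BN25}. Peng \cite{Pen25} gives an online forecaster that is calibrated after polynomially many rounds. These works do not estimate how far a given predictor is from a single calibrated one on all subsets.

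Several of our tools come from elsewhere. Exchanging a maximum over projections with a minimum over couplings to obtain a convex problem is the idea behind the subspace robust Wasserstein distance of Paty and Cuturi \cite{PC19}. The algorithmic use of Grothendieck's inequality follows Alon and Naor \cite{AN06}. Sparsifying a prediction by sampling is Maurey's method \cite{Pis81}, and sparsifying a mixed strategy by sampling goes back to \cite{Alt94,LY94}. Smoothing by the resolvent of a reversible chain appears in Ball's work on Lipschitz extension \cite{Bal92}, and the duality between Euclidean distance constraints and Markov processes appears in \cite{SBXD06}.

\subsection{Organization}
Section~\ref{sec:defs} defines the distances. Section~\ref{sec:sample} determines their sample complexity, and Section~\ref{sec:alg} gives the efficient estimator. Section~\ref{sec:vector} treats vector smooth calibration and post-processing. Section~\ref{sec:glue} proves the local-to-global theorem, and Section~\ref{sec:hard} gives the computational lower bounds.

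\section{Distances to Multi-Class Calibration}\label{sec:defs}

Throughout, $k\ge2$, logarithms are natural, and $\D$ is a distribution of $(\bv,\by)\in\Delta_k\times\{\be_1,\dots,\be_k\}$. To avoid questions of measurability, all distributions have finite support. No sample bound depends on the size of the support. A distribution is \emph{given explicitly} if its support and probabilities are listed as rational numbers. Our semidefinite programs can be solved to additive error $\xi$ in time polynomial in the input length and $\log(1/\xi)$, and we suppress this error.

An \emph{extension} of $\D$ is a distribution of $(\bu,\bv,\by)$ with $(\bv,\by)\sim\D$ and $\E[\by\mid\bu]=\bu$. We write $\ext(\D)$ for the set of extensions. We use two facts repeatedly. For any random variable $S$, the prediction $\bu=\E[\by\mid S]$ is calibrated. Also, a mixture of calibrated distributions is calibrated.

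\paragraph{Global distance.}
For a random vector $\bz\in\R^k$, let
\[
\N(\bz)=\max_{\ba\in\{\pm1\}^k}\E|\ip{\ba}{\bz}|.
\]
By convexity, the maximum over $[-1,1]^k$ is the same. More generally, let $X$ be a real Banach space. A \emph{label embedding} is a linear map $\Phi:\R^k\to X$ with $\|\Phi\be_j\|\le1$ for all $j$. Let
\[
\N_X(\bz)=\sup_{\Phi}\E\|\Phi\bz\|,
\]
where $\Phi$ ranges over label embeddings. This satisfies the triangle inequality, and $\N_X(\bz)\le\E\|\bz\|_1$.

\begin{definition}[Global distance to calibration]
We define
\[
\gCE(\D)=\inf_{\ext(\D)}\N(\bu-\bv),\qquad \gCE_X(\D)=\inf_{\ext(\D)}\N_X(\bu-\bv).
\]
The \emph{upper global distance} $\uCE(\D)$ is the infimum of $\N(\bu-\bv)$ over extensions in which $\bu$ is independent of $\by$ given $\bv$. These are the calibrated randomized post-processings of $\bv$.
\end{definition}

The choice $X=\R$ gives $\gCE$, and $X=\ell_1$ gives $\dCE(\D)=\inf_{\ext(\D)}\E\|\bu-\bv\|_1$. For $X=\ell_\infty^m$ we write $\N_m$ and $\gCE_m$. Thus
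\[
\N_m(\bz)=\max_{\ba_1,\dots,\ba_m\in[-1,1]^k}\E\max_{j\le m}|\ip{\ba_j}{\bz}|.
\]
If $\ba_1,\dots,\ba_m$ are the loss vectors of $m$ actions, then $\N_m(\bu-\bv)$ bounds the disagreement between the two forecasts of the loss, however the action is chosen.

\begin{lemma}[Grothendieck's inequality]\label{lem:groth}
There is a constant $K_G<1.783$ such that every random vector $\bz$ satisfies $\N(\bz)\le\N_{\ell_2}(\bz)\le K_G\N(\bz)$. Consequently $\N_m(\bz)\le K_G\sqrt m\,\N(\bz)$.
\end{lemma}
\begin{proof}
Let $Z$ be the matrix with one row $\Pr[\omega]\,\bz(\omega)$ for each sample point $\omega$. Then $\N(\bz)$ is the maximum of $\sum_{\omega,j}Z_{\omega j}s_\omega a_j$ over signs $s_\omega,a_j$, and $\N_{\ell_2}(\bz)$ equals
\begin{equation}\label{eq:gamma}
\Gamma(Z):=\max_{\|w_\omega\|_2,\|\phi_j\|_2\le1}\ \sum_{\omega,j}Z_{\omega j}\ip{w_\omega}{\phi_j}.
\end{equation}
The first claim is therefore Grothendieck's inequality with Krivine's constant; see \cite{AN06}. For the second, use the label embedding whose rows are $\ba_j/\sqrt m$.
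\end{proof}

\paragraph{Local distance.}

\begin{definition}[Local distance to calibration]
For an integer $q\ge1$, define
\[
\lCE^{(q)}(\D)=\max_{\ba_1,\dots,\ba_q\in\{\pm1\}^k}\ \inf_{\ext(\D)}\ \max_{j\le q}\ \E|\ip{\ba_j}{\bu-\bv}|,
\]
and let $\lCE=\lCE^{(1)}$.
\end{definition}

We recall the smooth notions of \cite{GHR24}. With $\phi$ ranging over $1$-Lipschitz functions $\R\to[-1,1]$,
\begin{gather*}
\smCE_T(\D)=\sup_\phi\E[(\by(T)-\bv(T))\,\phi(\bv(T))],\qquad \ssCE(\D)=\max_T\smCE_T(\D),\\
\psCE(\D)=\sum_{j=1}^k\ \sup_{\phi,\ \ba\in[-1,1]^k}\E[(\by_j-\bv_j)\,\phi(\ip{\ba}{\bv})].
\end{gather*}
Clearly $\ssCE\le\psCE$.

\begin{lemma}\label{lem:local}
$\ssCE(\D)\le\lCE(\D)\le4\,\ssCE(\D)$.
\end{lemma}
\begin{proof}
Let $d_T$ be the infimum of $\E|p-\bv(T)|$ over random variables $p$ with $\E[\by(T)\mid p]=p$. Every extension gives such a variable, namely $p=\bu(T)$. Conversely, such a $p$ gives the extension $\bu=\E[\by\mid p]$, which has $\bu(T)=p$. Hence $\lCE=2\max_Td_T$. By \cite{BGHN23}, $d_T/2\le\smCE_T\le2d_T$.
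\end{proof}

\paragraph{Robustness.}
The global distance is stable under changes to the predictor and to the distribution.

\begin{lemma}\label{lem:robust}
Let $X$ be a Banach space.
\begin{enumerate}
\item If $\bv,\bv',\by$ are jointly distributed, with $(\bv,\by)\sim\D$ and $(\bv',\by)\sim\D'$, then $|\gCE_X(\D)-\gCE_X(\D')|\le\N_X(\bv-\bv')$.
\item For all $\D$ and $\D'$, we have $|\gCE_X(\D)-\gCE_X(\D')|\le4\,\TV(\D,\D')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an extension $(\bu,\bv,\by)$ of $\D$. For the first claim, draw $\bv'$ from its conditional law given $(\bv,\by)$, and use the triangle inequality.

For the second, draw $(\bv',\by')\sim\D'$ so that it differs from $(\bv,\by)$ with probability $\tau=\TV(\D,\D')$. Put $\bu'=\E[\by'\mid\bu]$. Then $(\bu',\bv',\by')$ is an extension of $\D'$. We have $\E\|\bu'-\bu\|_1\le\E\|\by'-\by\|_1\le2\tau$ and $\E\|\bv'-\bv\|_1\le2\tau$, so $\N_X(\bu'-\bv')\le\N_X(\bu-\bv)+4\tau$. Both arguments are symmetric in $\D$ and $\D'$.
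\end{proof}

\section{Sample Complexity of Global Calibration}\label{sec:sample}

Let $\Dh$ be the empirical distribution of $n$ independent samples from $\D$. In this section we prove two theorems.

\begin{theorem}\label{thm:sample}
There are absolute constants $C,c>0$ such that the following hold for all $k\ge2$, $m\ge1$ and $\eps\in(0,1)$.
\begin{enumerate}
\item If $n\ge k^{C\log(2m)/\eps^2}$, then $|\gCE_m(\Dh)-\gCE_m(\D)|\le\eps$ with probability at least $2/3$.
\item Suppose $\eps\le c$ and $\log(2m)/\eps^2\le\sqrt k$. An algorithm that accepts every calibrated $\D$ and rejects every $\D$ with $\gCE_m(\D)\ge\eps$, each with probability at least $2/3$, needs $k^{c\log(2m)/\eps^2}$ samples.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dichotomy}
For every Banach space $X$, exactly one of the following holds.
\begin{enumerate}
\item There is a constant $C_X$ such that, for all $k$ and $\eps\le1/2$, one can estimate $\gCE_X(\D)$ within $\eps$ with probability $2/3$ from $k^{(1/\eps)^{C_X}}$ samples.
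\item $\gCE_X(\D)=\dCE(\D)$ for all $k$ and $\D$.
\end{enumerate}
\end{theorem}

\subsection{Upper Bounds}

The \emph{$s$-sparsification} of $\bv$ is the average $\bv^{[s]}$ of $s$ fresh independent one-hot vectors, each with mean $\bv$. It takes at most $k^s$ values. It may be far from $\bv$ in $\ell_1$, but it is close to $\bv$ on each fixed subset. Let $\sigma_X(s)$ be the supremum of $\E\|\Phi(\bv^{[s]}-\bv)\|$ over all $k$, all fixed $\bv\in\Delta_k$ and all label embeddings $\Phi$ into $X$.

\begin{lemma}\label{lem:plugin}
For every integer $s\ge1$,
\[
\E|\gCE_X(\Dh)-\gCE_X(\D)|\le2\sigma_X(s)+2\sqrt{k^{s+1}/n}.
\]
Moreover, for every $n$, with probability at least $1-\delta$,
\[
\gCE_X(\D)\le\gCE_X(\Dh)+\sqrt{8\log(1/\delta)/n}.
\]
\end{lemma}
\begin{proof}
Let $\D^{[s]}$ be the law of $(\bv^{[s]},\by)$ when $(\bv,\by)\sim\D$, and define $\Dh^{[s]}$ in the same way from $\Dh$. By Lemma~\ref{lem:robust},
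\[
|\gCE_X(\Dh)-\gCE_X(\D)|\le2\sigma_X(s)+4\,\TV(\Dh^{[s]},\D^{[s]}).
\]
There are at most $k^{s+1}$ points $\omega$ in the support of $\D^{[s]}$. If $\omega$ has mass $p_\omega$, then its mass under $\Dh^{[s]}$ is an average of $n$ independent $[0,1]$-valued variables with mean $p_\omega$. So the expected total variation distance is at most $\frac12\sum_\omega\sqrt{p_\omega/n}\le\frac12\sqrt{k^{s+1}/n}$.

For the second claim, $\gCE_X$ is convex in the distribution, because we can mix extensions. Hence $\gCE_X(\D)\le\E\gCE_X(\Dh)$. By Lemma~\ref{lem:robust}, changing one sample changes $\gCE_X(\Dh)$ by at most $4/n$. Apply McDiarmid's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}, part 1]
For $\ba\in[-1,1]^k$, the variable $\ip{\ba}{\bv^{[s]}-\bv}$ is subgaussian with variance parameter $1/s$. Therefore $\sigma_{\ell_\infty^m}(s)\le\sqrt{2\log(2m)/s}$. Take $s=\lceil288\log(2m)/\eps^2\rceil$ and $n\ge144k^{s+1}/\eps^2$. The expected error in Lemma~\ref{lem:plugin} is then at most $\eps/3$, and Markov's inequality finishes the proof.
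\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Pisier's theorem \cite{Pis73} (see also \cite[Chapter 9]{LT91}) gives two cases.

In the first, $X$ has type $p>1$: there is a constant $T_p$ with $\E\|\sum_i\pm x_i\|\le T_p(\sum_i\|x_i\|^p)^{1/p}$ for all finite sequences in $X$ and independent uniform signs. Symmetrization gives $\sigma_X(s)\le2T_ps^{1/p-1}$, and Lemma~\ref{lem:plugin} gives the first alternative.

In the second, for every $k$ and $\xi>0$ there is a linear map $\Phi:\R^k\to X$ with $(1-\xi)\|\bz\|_1\le\|\Phi\bz\|\le\|\bz\|_1$ for all $\bz$. Then $\N_X(\bz)=\E\|\bz\|_1$, which gives the second alternative.

The alternatives exclude each other by the exponential lower bound of \cite{GHR24}.
\end{proof}

\subsection{Lower Bound}\label{sec:code}

We need many predictions that a random subset can tell apart. Let $k\ge32$, and let $t$ be an even integer with $4\le t\le\sqrt{k/2}$. Choose a prime $Q\in[k/(2t),k/t]$, so that $Q\ge\sqrt{k/2}\ge t$. Identify $tQ$ of the labels with $[t]\times\mathbb F_Q$. Let $\Code\subseteq\mathbb F_Q^t$ be a Reed--Solomon code of dimension $t/2$. Distinct codewords differ in more than $t/2$ positions, the coordinates of a uniform codeword are pairwise independent, and
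\begin{equation}\label{eq:size}
|\Code|=Q^{t/2}\ge(k/2)^{t/4}\ge k^{t/5}.
\end{equation}
For $x\in\Code$ and a function $\iota:\Code\to[t]$, define
\[
\bv_x=\frac1t\sum_{i=1}^t\be_{(i,x_i)},\qquad \by_x=\be_{(\iota(x),\,x_{\iota(x)})}.
\]
Let $\D_\iota$ be the law of $(\bv_x,\by_x)$ for uniform $x\in\Code$.

\begin{lemma}\label{lem:far}
There is an absolute constant $c_1\in(0,1/12]$ such that, if $\log(2m)\le t$, then $\gCE_m(\D_\iota)\ge c_1\sqrt{\log(2m)/t}$ for every $\iota$.
\end{lemma}
\begin{proof}
Define a norm on $\R^k$ by $\|\bz\|_*=\E\max_{j\le m}|\ip{\ba_j}{\bz}|$, where the $\ba_j$ are independent uniform sign vectors. By Jensen's inequality, $\|\bz\|_*\ge\|\bz\|_\infty$. For a random $\bz$, we have $\N_m(\bz)\ge\E\|\bz\|_*$.

We claim that, for an absolute constant $c_0\in(0,1]$ and all $x\ne x'$,
\[
\|\bv_x-\bv_{x'}\|_*\ge\rho:=c_0\sqrt{\log(2m)/t}.
\]
Indeed, $t\ip{\ba_j}{\bv_x-\bv_{x'}}$ is a sum of at least $t$ independent signs. Split them into $h=\lceil\log(2m)/3\rceil$ groups, each of size at least $t/(2h)$. By the Paley--Zygmund inequality and symmetry, a group has sum at least $\frac12\sqrt{t/(2h)}$ with probability at least $3/32>e^{-3}$. So the total is at least $\sqrt{th/8}$ with probability at least $e^{-3h}\ge e^{-3}/(2m)$. With constant probability this happens for some $j\le m$, which proves the claim.

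Now take any extension of $\D_\iota$. Set $w(\bu)=\by_x$ if $\|\bu-\bv_x\|_*<\rho/4$ for some $x$, which is then unique. Otherwise set $w(\bu)=0$. Let $G$ be the event $\|\bu-\bv\|_*<\rho/4$. On $G$ we have $w(\bu)=\by$, and
\[
\ip{w(\bu)}{\by-\bu}=1-\ip{\by}{\bu}\ge1-\frac1t-\frac\rho4\ge\frac12.
\]
Outside $G$, the left side is at least $-1$. Its expectation is zero because $\bu$ is calibrated. Hence $\Pr[G]\le2/3$, and $\N_m(\bu-\bv)\ge\E\|\bu-\bv\|_*\ge\rho/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}, part 2]
Let $t$ be the largest even integer at most $c_1^2\log(2m)/\eps^2$. If $c$ is small enough, the hypotheses give $k\ge32$ and $\max\{4,\log(2m)\}\le t\le\sqrt{k/2}$. By Lemma~\ref{lem:far}, every $\D_\iota$ must be rejected.

We finish with the birthday argument of \cite{GHR24}. Let $\D_0$ be the calibrated distribution in which $\bv=\bv_x$ for uniform $x$, and $\by$ has conditional mean $\bv$. Choose $\iota$ uniformly at random. Samples from $\D_0$ and $\D_\iota$ can be coupled to agree until a codeword repeats, and a repeat occurs with probability at most $n^2/(2|\Code|)$. This must be at least $1/3$. The bound follows from \eqref{eq:size}.
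\end{proof}

\section{Efficient Estimation of the Global Distance}\label{sec:alg}

\begin{theorem}\label{thm:estimate}
Given $\D$ explicitly, one can compute in polynomial time a number $M(\D)$ and an extension of $\D$ such that
\[
\gCE(\D)\le\N(\bu-\bv)\le M(\D)\le3K_G\,\gCE(\D).
\]
Given sample access to $\D$ and $\eps\in(0,1)$, one can compute with $k^{O(1/\eps^2)}$ time and samples a number that lies in $[\gCE(\D)-\eps,\ 6\,\gCE(\D)+\eps]$ with probability at least $2/3$.
\end{theorem}

There are two obstacles: the values of $\bu$ range over the whole simplex, and $\N$ is a maximum over $2^k$ subsets. Grothendieck's inequality handles the second. The next lemma handles the first, by indexing the values of the calibrated predictor by the values of $\bv$. Its construction does not depend on $\Phi$, which is why it preserves consistency.

\begin{lemma}\label{lem:resample}
Let $(\bu,\bv,\by)$ be an extension. Given $\bu$, draw $\bv'$ from the conditional law of $\bv$, independently of $(\bv,\by)$. Then $\E[\by\mid\bu,\bv']=\bu$, and every linear map $\Phi$ into a normed space satisfies
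\[
\E\|\Phi(\bv-\bv')\|\le2\E\|\Phi(\bu-\bv)\|,\qquad
\E\big\|\Phi(\E[\by\mid\bv']-\bv')\big\|\le\E\|\Phi(\bu-\bv)\|.
\]
\end{lemma}
\begin{proof}
Conditional independence gives $\E[\by\mid\bu,\bv']=\E[\by\mid\bu]=\bu$. The pairs $(\bu,\bv)$ and $(\bu,\bv')$ have the same law, so the first bound is the triangle inequality. For the second, write $\E[\by\mid\bv']-\bv'=\E[\bu-\bv'\mid\bv']$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Let $V$ be the support of $\bv$. Let $\pi$ range over distributions of $(\bv,\by,\bv')$ with $(\bv,\by)\sim\D$ and $\bv'\in V$. These form a polytope with polynomially many variables and constraints. Define
\begin{equation}\label{eq:M}
M(\D)=\min_\pi\Big\{\N_{\ell_2}(\bv-\bv')+\N_{\ell_2}\big(\E[\by\mid\bv']-\bv'\big)\Big\}.
\end{equation}
For a minimizer, $\bu=\E[\by\mid\bv']$ is calibrated, and $\N(\bu-\bv)\le M(\D)$ by the triangle inequality. Conversely, for any extension, Lemmas~\ref{lem:resample} and~\ref{lem:groth} give
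\[
M(\D)\le3\N_{\ell_2}(\bu-\bv)\le3K_G\N(\bu-\bv).
\]

To compute \eqref{eq:M}, write its objective as $\Gamma(Z_1)+\Gamma(Z_2)$, with $\Gamma$ as in \eqref{eq:gamma}. The matrix $Z_1$ has a row $\pi(\bv,\by,\bv')(\bv-\bv')$ for each triple. The matrix $Z_2$ has a row $\sum_{\bv,\by}\pi(\bv,\by,\bv')(\by-\bv')$ for each $\bv'$. Both are linear in $\pi$. Semidefinite duality applied to \eqref{eq:gamma} gives
\[
\Gamma(Z)=\min\Big\{\sum_\omega\alpha_\omega+\sum_j\beta_j\ :\
\begin{pmatrix}\diag(\alpha)&Z/2\\ Z^\top/2&\diag(\beta)\end{pmatrix}\succeq0\Big\}.
\]
So \eqref{eq:M} is a single semidefinite program of polynomial size.

Given samples, output $M(\Dh)$. Use Theorem~\ref{thm:sample} with $m=1$ and accuracy $\eps/6$, and note that $3K_G<6$.
\end{proof}

Since $M(\Dh)\ge\gCE(\Dh)$, Lemma~\ref{lem:plugin} shows that $M(\Dh)+\sqrt{8\log(1/\delta)/n}$ is an upper confidence bound on $\gCE(\D)$ at every sample size.

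\section{Vector Smooth Calibration and Post-Processing}\label{sec:vector}

The extension found in Section~\ref{sec:alg} may use the outcome. We now construct a calibrated predictor that uses only $\bv$.

\begin{definition}[Vector smooth calibration]
Let $V$ be the support of $\bv$. Define
\[
\vsCE(\D)=\sup_{\Phi,w}\E\ip{w(\bv)}{\Phi(\by-\bv)},
\]
where $\Phi$ is a label embedding into $\ell_2$, and $w:V\to\ell_2$ satisfies
\[
\|w(\bv)\|_2\le1,\qquad\|w(\bv)-w(\bv')\|_2\le\|\Phi(\bv-\bv')\|_2\qquad\text{for all }\bv,\bv'\in V.
\]
\end{definition}

The objective and the squared constraints are linear in the Gram matrix of the vectors $\Phi\be_j$ and $w(\bv)$. So $\vsCE(\D)$ is the value of a semidefinite program with a matrix of order $k+|V|$. The one-dimensional embeddings $\Phi\bv=\bv(T)$ show that $\ssCE\le\vsCE$.

\begin{theorem}\label{thm:vector}
For every $k$ and $\D$,
\[
\tfrac19\vsCE(\D)\le\gCE(\D)\le\uCE(\D)\le3\sqrt{\vsCE(\D)}\le9\sqrt{\gCE(\D)}.
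\]
Given $\D$ explicitly, a calibrated randomized post-processing with $\N(\bu-\bv)\le3\sqrt{\vsCE(\D)}$ can be computed in polynomial time.
\end{theorem}

The multipliers of the Lipschitz constraints form a weighted graph on $V$. The next lemma shows that this one graph certifies the calibration of all subsets at once.

\begin{lemma}\label{lem:dual}
Let $\delta=\vsCE(\D)$. There are weights $c_{\bv\bv'}=c_{\bv'\bv}\ge0$ such that the energy
\[
\En(g)=\sum_{\{\bv,\bv'\}\subseteq V}c_{\bv\bv'}\,(g(\bv)-g(\bv'))^2
\]
has the following property. For all $\ba\in[-1,1]^k$ and $g:V\to[-1,1]$, with $f_\ba(\bv)=\ip{\ba}{\bv}$,
\begin{equation}\label{eq:dual}
\E[g(\bv)\ip{\ba}{\by-\bv}]+\En(f_\ba)\le\delta+\En(g).
\end{equation}
\end{lemma}
\begin{proof}
The semidefinite program is strictly feasible: take all its vectors mutually orthogonal, with $\|\Phi\be_j\|_2=1/2$ and with the $w(\bv)$ nonzero and sufficiently short. By strong duality there are nonnegative multipliers such that, for arbitrary linear $\Phi$ and arbitrary $w$,
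\begin{multline*}
\E\ip{w(\bv)}{\Phi(\by-\bv)}+\sum_{\bv}\alpha_\bv(1-\|w(\bv)\|_2^2)+\sum_j\beta_j(1-\|\Phi\be_j\|_2^2)\\
+\sum_{\{\bv,\bv'\}}c_{\bv\bv'}\big(\|\Phi(\bv-\bv')\|_2^2-\|w(\bv)-w(\bv')\|_2^2\big)\le\delta.
\end{multline*}
Substitute the one-dimensional choices $\Phi=\ip{\ba}{\cdot}$ and $w=g$. The terms with $\alpha_\bv$ and $\beta_j$ are nonnegative, so we may drop them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
For the first inequality, take a feasible pair $(\Phi,w)$ and an extension, and draw $\bv'$ as in Lemma~\ref{lem:resample}. Then $\E\ip{w(\bv')}{\Phi(\by-\bu)}=0$ and $\|\Phi(\by-\bu)\|_2\le2$. Hence
\begin{align*}
\E\ip{w(\bv)}{\Phi(\by-\bv)}
&=\E\ip{w(\bv)-w(\bv')}{\Phi(\by-\bu)}+\E\ip{w(\bv)}{\Phi(\bu-\bv)}\\
&\le2\E\|\Phi(\bv-\bv')\|_2+\E\|\Phi(\bu-\bv)\|_2\\
&\le5K_G\,\N(\bu-\bv).
\end{align*}
Since $5K_G<9$, this proves the first and last inequalities. The second is immediate.

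We turn to the third. Let $\delta=\vsCE(\D)$. We may assume $\delta\le1$, since the constant predictor $\E\by$ has $\N(\bu-\bv)\le2$. Let $\mu$ be the law of $\bv$. With the weights from Lemma~\ref{lem:dual}, define
\[
(Lg)(\bv)=\frac1{\mu(\bv)}\sum_{\bv'\ne\bv}c_{\bv\bv'}(g(\bv)-g(\bv')),\qquad R=(I+L)^{-1}.
\]
The operator $L$ is self-adjoint on $L^2(\mu)$, and $\ip{g}{Lg}_\mu=\En(g)\ge0$. Also, $-L$ generates a continuous-time Markov chain, so $R=\int_0^\infty e^{-t}e^{-tL}\,dt$ is a stochastic matrix. It is reversible with respect to $\mu$.

The post-processing draws $\bv'\sim R(\bv,\cdot)$ and outputs $\bu=\E[\by\mid\bv']$. This is calibrated, and it can be computed from the dual solution in polynomial time. By reversibility, $\bv'\sim\mu$ and $\E[g(\bv)\mid\bv']=(Rg)(\bv')$ for all $g$.

Fix $\ba\in[-1,1]^k$, and write $f=f_\ba$ and $r(\bv)=\E[\ip{\ba}{\by-\bv}\mid\bv]$. Since $\bv'$ is independent of $\by$ given $\bv$,
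\begin{equation}\label{eq:split}
\ip{\ba}{\bu-\bv}=\big((Rf)(\bv')-f(\bv)\big)+(Rr)(\bv').
\end{equation}

\emph{The walk barely changes the prediction.} Taking $g=0$ in \eqref{eq:dual} gives $\En(f)\le\delta$. Since $1-(1+\lambda)^{-2}\le2\lambda$ for $\lambda\ge0$,
\[
\E\big[\big((Rf)(\bv')-f(\bv)\big)^2\big]=\ip{f}{(I-R^2)f}_\mu\le2\En(f)\le2\delta.
\]

\emph{The walk averages out the residual.} Let $h=\mathrm{sign}(Rr)$ and $g=\theta Rh$, where $\theta\in(0,1]$. Then $|g|\le1$. Since $\lambda/(1+\lambda)^2\le1/4$, we have $\En(g)=\theta^2\ip{h}{RLRh}_\mu\le\theta^2/4$. So \eqref{eq:dual} gives
\[
\theta\,\E|(Rr)(\bv')|=\ip{g}{r}_\mu\le\delta+\theta^2/4.
\]
Take $\theta=\sqrt\delta$, or let $\theta\to0$ if $\delta=0$. We get $\E|(Rr)(\bv')|\le\frac54\sqrt\delta$.

By \eqref{eq:split}, $\E|\ip{\ba}{\bu-\bv}|\le(\sqrt2+\frac54)\sqrt\delta\le3\sqrt\delta$ for every $\ba$.
\end{proof}

As in \cite{BGHN23}, the square root between $\gCE$ and $\uCE$ is necessary already for $k=2$. Write $u,v,y$ for first coordinates. Let $v$ be uniform on $\{\frac12\pm\eta\}$, and let $\E[y\mid v]=1-v$. Then $\gCE=\lCE\le4\,\ssCE=8\eta^2$. A calibrated post-processing has $u-\frac12=-\E[v-\frac12\mid u]$. This forces $\E[(u-v)^2]\ge\eta^2$ and $|u-v|\le2\eta$, so $\uCE\ge\eta$.

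The post-processing can also be learned and applied to new inputs.

\begin{corollary}\label{cor:recalibrate}
For $\eps,\alpha\in(0,1)$, with $k^{O(1/\eps^2)}\poly(1/\alpha)$ time and samples one can learn a randomized post-processing $\bv\mapsto\bu$ such that, with probability at least $2/3$, under $\D$,
\[
\E\big\|\E[\by\mid\bu]-\bu\big\|_1\le\alpha\qquad\text{and}\qquad\N(\bu-\bv)=O\big(\sqrt{\gCE(\D)+\eps}\big).
\]
\end{corollary}
\begin{proof}
Let $s=\lceil1/\eps^2\rceil$, so that $\N(\bv^{[s]}-\bv)\le\eps$. Let $\tau=\min\{\eps,\alpha\}/4$. With probability $2/3$, the empirical distribution $\D'$ of $O(k^{s+1}/\tau^2)$ sparsified samples is within total variation distance $\tau$ of $\D^{[s]}$. In that case $\gCE(\D')\le\gCE(\D)+2\eps$ by Lemma~\ref{lem:robust}.

Let $\kappa$ be the post-processing that Theorem~\ref{thm:vector} gives for $\D'$, extended by the identity outside its support. Output $\bu=\kappa(\bv^{[s]})$. The first quantity in the statement is the supremum of $\E\ip{w(\bu)}{\by-\bu}$ over $w:\Delta_k\to[-1,1]^k$. It is zero under $\D'$, so it is at most $4\tau$ under $\D^{[s]}$. The same change of distribution increases $\N(\bu-\bv^{[s]})$ by at most $2\tau$. Hence $\N(\bu-\bv)\le9\sqrt{\gCE(\D)+2\eps}+2\tau+\eps$.
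\end{proof}

\section{From Local to Global Calibration}\label{sec:glue}

\begin{theorem}\label{thm:glue}
For every $\D$ and $q\ge1$,
\begin{equation}\label{eq:glue}
\lCE^{(q)}(\D)\le\gCE(\D)\le\lCE^{(q)}(\D)+6\sqrt{\log(2k)/q}.
\end{equation}
There is an absolute constant $c>0$ such that the following hold for all sufficiently large $k$.
\begin{enumerate}
\item For each $q\le k^{1/3}$, some $\D$ has $\gCE(\D)-\lCE^{(q)}(\D)\ge c\min\{1,\sqrt{\log k/q}\}$.
\item For each $q\le\log_3k$, some $\D$ has $\gCE(\D)\ge c$, while $\lCE^{(q)}(\D)\le5k^{-1/q}$ and $\psCE(\D)\le1/k$.
\end{enumerate}
\end{theorem}

In particular, approximate consistency on every $o(\log k)$ subsets does not imply a small global distance.

Both lower bounds use the distributions $\D_\iota$ of Section~\ref{sec:code}. The probabilities of a few subsets do not identify the codeword, so a predictor that only has to match them can average over many codewords.

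\begin{lemma}\label{lem:sketch}
Let $\gamma\in(0,1]$ and $B=(3/\gamma)^{3q}$. With probability at least $1-e^{-k}$ over uniform $\iota$,
\[
\lCE^{(q)}(\D_\iota)\le\frac{2\gamma}{\sqrt t}+3\sqrt{\frac{kB}{|\Code|}}.
\]
\end{lemma}
\begin{proof}
Fix sign vectors $\ba_1,\dots,\ba_q$. By pairwise independence, each $\ip{\ba_j}{\bv}$ has variance at most $1/t$. Define
\[
\psi_j(x)=\big\lfloor\ip{\ba_j}{\bv_x-\E\bv}\sqrt t/\gamma\big\rfloor.
\]
Then $\E|\psi_j|\le2/\gamma$. Call $x$ \emph{atypical} if $\sum_j|\psi_j(x)|>2q/\gamma^3$. This has probability at most $\gamma^2$.

Put the atypical codewords in one cell, and partition the others by the value of $(\psi_1,\dots,\psi_q)$. The number of integer points in an $\ell_1$ ball of radius $2q/\gamma^3$ in $\R^q$ is at most $(2e(2/\gamma^3+1))^q\le(17/\gamma^3)^q$. So there are at most $B$ cells. The partition does not depend on $\iota$.

Let $\bu$ and $\bar\bv$ be the conditional means of $\by$ and $\bv$ given the cell. Then $\bu$ is calibrated. On typical codewords, $|\ip{\ba_j}{\bv-\bar\bv}|\le\gamma/\sqrt t$. Also $\E[\ip{\ba_j}{\bv-\bar\bv}^2]\le1/t$, so by Cauchy--Schwarz the atypical cell contributes at most $\gamma/\sqrt t$ to $\E|\ip{\ba_j}{\bv-\bar\bv}|$. Therefore
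\[
\E|\ip{\ba_j}{\bu-\bv}|\le\frac{2\gamma}{\sqrt t}+F(\iota),\qquad
F(\iota):=\E\|\bu-\bar\bv\|_1=\frac1{|\Code|}\sum_{\text{cells }S}\Big\|\sum_{x\in S}(\by_x-\bv_x)\Big\|_1.
\]
For uniform $\iota$, the vectors $\by_x-\bv_x$ are independent, have mean zero, and have Euclidean norm at most $1$. Hence
\[
\E_\iota F\le\frac1{|\Code|}\sum_S\sqrt{k|S|}\le\sqrt{kB/|\Code|}.
\]
Changing one value of $\iota$ changes $F$ by at most $2/|\Code|$. By McDiarmid's inequality, $F>3\sqrt{kB/|\Code|}$ has probability at most $e^{-2kB}$. Take a union bound over the $2^{kq}$ tuples, using $B\ge q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
The first inequality in \eqref{eq:glue} is immediate. For the second, the vectors $(\E|\ip{\ba}{\bu-\bv}|)_{\ba\in\{\pm1\}^k}$ arising from extensions form a bounded convex set. By the minimax theorem, there is a distribution $\nu$ on sign vectors such that
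\begin{equation}\label{eq:minimax}
\E_{\ba\sim\nu}\E|\ip{\ba}{\bu-\bv}|\ge\gCE(\D)\qquad\text{for every extension.}
\end{equation}
Draw $\ba_1,\dots,\ba_q$ independently from $\nu$, and let $s_1,\dots,s_q$ be independent uniform signs. Symmetrization and the contraction principle \cite{LT91} give
\[
\E\sup_{\|\bz\|_1\le2}\Big(\E_{\ba\sim\nu}|\ip{\ba}{\bz}|-\frac1q\sum_j|\ip{\ba_j}{\bz}|\Big)
\le4\E\Big\|\frac1q\sum_js_j\ba_j\Big\|_\infty\le4\sqrt{\frac{2\log(2k)}q}.
\]
Fix a tuple for which the supremum is at most this bound. By \eqref{eq:minimax}, every extension has $\max_j\E|\ip{\ba_j}{\bu-\bv}|\ge\gCE(\D)-6\sqrt{\log(2k)/q}$. This proves \eqref{eq:glue}.

For the lower bounds, suppose that $t\ge30$ and $B\le k^{t/10}$. By \eqref{eq:size}, the second term in Lemma~\ref{lem:sketch} is then at most $3/k$. By Lemma~\ref{lem:far}, $\gCE(\D_\iota)\ge c_2/\sqrt t$, where $c_2=c_1\sqrt{\log2}$.

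For part 1, take $\gamma=c_2/4$, and let $t$ be the least even integer at least $30\max\{1,q\log(3/\gamma)/\log k\}$. For large $k$, we have $t\le\sqrt{k/2}$. The gap is at least $c_2/(2\sqrt t)-3/k\ge c_2/(4\sqrt t)$, as required.

For part 2, take $t=30$ and $\gamma=3k^{-1/q}$, so that $B=k^3$. This gives the bounds on $\gCE$ and $\lCE^{(q)}$. It remains to bound $\psCE$. For $s\in[-1,1]$ we have $\phi(s)=\phi(-1)+\int_{-1}^1\phi'(\theta)\mathbf 1[s\ge\theta]\,d\theta$. Therefore
\[
\psCE(\D_\iota)\le3k\max_{j,H}\big|\E[(\by_j-\bv_j)\mathbf 1[\bv\in H]]\big|,
\]
where $H$ ranges over halfspaces. Halfspaces cut out at most $|\Code|^{k+1}$ subsets of the support. By Hoeffding's inequality and a union bound, with probability at least $1/2$ over $\iota$ the maximum is $O(\sqrt{k\log|\Code|/|\Code|})$. Since $|\Code|\ge k^6$, this gives $\psCE(\D_\iota)\le1/k$ for large $k$. Some $\iota$ satisfies both this bound and that of Lemma~\ref{lem:sketch}.
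\end{proof}

\section{Computational Lower Bounds for Measuring Calibration}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every constant $\delta\in(0,1/50)$, given $\D$ explicitly, it is NP-hard to distinguish $\ssCE(\D)\ge1/50$ from $\psCE(\D)\le\delta$.
\end{theorem}

Consider any measure that is polynomially related to $\lCE$, $\ssCE$ or $\psCE$, with constants independent of $k$. By Lemma~\ref{lem:local}, estimating it to a small enough constant error solves the problem above. So it cannot be estimated in time $\poly(k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is also NP-hard to find a set $T$ with $\smCE_T>\delta$ when $\ssCE\ge1/50$, because a proposed set can be checked by linear programming.

We reduce from 3XOR. An instance is a list of constraints $(i_1,i_2,i_3,b)$, with distinct indices in $[d]$ and $b\in\{\pm1\}$. Let $P(x)=\E[b\,x_{i_1}x_{i_2}x_{i_3}]$, where the expectation is over a uniform constraint, and let $\adv=\max_{x\in\{\pm1\}^d}P(x)$. H{\aa}stad \cite{Has01} proved that, for every $\eta\in(0,1/2)$, it is NP-hard to distinguish $\adv\ge1-\eta$ from $\adv\le\eta$.

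\begin{lemma}\label{lem:xor}
From a 3XOR instance one can construct in polynomial time an explicit $\D$ with $k=2d+2$ and
\[
\adv/48\le\ssCE(\D)\le\psCE(\D)\le C\,\adv,
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
The labels are the pairs $(i,s)\in[d]\times\{\pm1\}$ and two more labels $\oplus,\ominus$. As in the reduction from learning to auditing in \cite{GHR24}, these two labels carry the residual. Draw a uniform constraint and independent uniform signs $s_1,s_2,s_3$, and put $\chi=b\,s_1s_2s_3$. Let
\[
\bv=\frac14(\be_\oplus+\be_\ominus)+\frac16\sum_{l=1}^3\be_{(i_l,s_l)},
\]
and draw $\by$ with mean $\bv+\frac\chi4(\be_\oplus-\be_\ominus)$.

For the lower bound, fix $x\in\{\pm1\}^d$, and let $T$ consist of $\oplus$ and all the labels $(i,x_i)$. Then $\bv(T)=\frac14+\frac J6$, where $J$ counts the $l$ with $s_l=x_{i_l}$. There is a $1$-Lipschitz $\phi$ with
\[
\phi\Big(\frac14+\frac J6\Big)=\frac{(-1)^{3-J}}{12}=\frac1{12}\prod_ls_lx_{i_l}.
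\]
Hence $\smCE_T(\D)\ge P(x)/48$.

For the upper bound, only $\oplus$ and $\ominus$ contribute to $\psCE$, so
\[
\psCE(\D)\le\frac12\sup_{\phi,\ba}\big|\E[\chi\,\phi(\ip{\ba}{\bv})]\big|.
\]
Extend $\phi$ from $[-1,1]$ by reflection to a $1$-Lipschitz function of period $4$, with Fourier series $\sum_{n}\hat\phi_ne^{\mathrm i\pi ns/2}$. Parseval's identity for $\phi'$ gives $\sum_n(\pi n/2)^2|\hat\phi_n|^2\le1$. By Cauchy--Schwarz, $\sum_{n\ne0}|\hat\phi_n|\le2/\sqrt3$. The term $n=0$ contributes nothing, since $\E\chi=0$. For any real $\omega$, averaging over the signs gives
\[
\big|\E[\chi e^{\mathrm i\omega\ip{\ba}{\bv}}]\big|=|P(\xi)|,\qquad
\xi_i=\tfrac12\big(e^{\mathrm i\omega\ba_{(i,1)}/6}-e^{\mathrm i\omega\ba_{(i,-1)}/6}\big).
\]
Write $\xi=x+\mathrm ix'$ with $x,x'\in[-1,1]^d$. Since $P$ is multilinear and odd, $|P|\le\adv$ on $[-1,1]^d$. By homogeneity, the cubic $s\mapsto P(x+sx')$ is at most $8\,\adv$ in absolute value on $[-1,1]$. Interpolation at four fixed points shows that its value at $s=\mathrm i$ is $O(\adv)$. Summing the Fourier series completes the proof.
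\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:xor} and H{\aa}stad's theorem with $\eta=\min\{1/25,\delta/C\}$.
\end{proof}

For the global distance, only a constant factor is hard to remove. The following theorem is proved in Appendix~\ref{app:apx}.

\begin{theorem}\label{thm:apx}
There is an absolute constant $\eps_0>0$ such that, given $\D$ explicitly, it is NP-hard to compute $\gCE(\D)$ within additive error $\eps_0$.
\end{theorem}

We do not know the best factor achievable in polynomial time. Theorem~\ref{thm:estimate} shows that it is at most $3K_G$.

\appendix
\section{Proofs from Section~\ref{sec:hard}}\label{app:apx}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
We reduce from Max-Cut. Let $\mathrm{cut}\in[1/2,1]$ be the largest fraction of edges that can be cut in a given graph. Approximating it within any factor below $17/16$ is NP-hard \cite{Has01}, so approximating it within a small additive constant is NP-hard too. For a constant $\eta\in(0,1/100]$, we construct $\D$ with
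\begin{equation}\label{eq:cut}
\eta\,(\mathrm{cut}-8\sqrt\eta)\le\gCE(\D)\le\eta\,\mathrm{cut}.
\end{equation}
The theorem follows by taking $\eta$ small and $\eps_0=\eta^{3/2}$.

There is one label for each vertex, and one label $(e,i)$ for each edge $e$ and endpoint $i\in e$. Draw a uniform edge $e$ and a uniform endpoint $i$, and let $j$ be the other endpoint. Put
\[
\bv=\frac{1-\eta}2\big(\be_{(e,i)}+\be_{(e,j)}\big)+\eta\,\be_i.
\]
Let $\by=\be_{(e,i)}$ with probability $1-\eta$, and $\by=\be_i$ otherwise. The calibrated predictor $\bu=\E[\by\mid e]$ has $\bu-\bv=\frac\eta2(\be_j-\be_i)$. So $\N(\bu-\bv)=\eta\,\mathrm{cut}$, which is the upper bound in \eqref{eq:cut}.

For the lower bound, it suffices to consider extensions with $\N(\bu-\bv)\le\eta$. Averaging over a uniform sign vector shows that $\E\|\bu-\bv\|_\infty\le\eta$. Let $G$ be the event that $\|\bu-\bv\|_\infty\le\sqrt\eta$ and $\by=\be_{(e,i)}$. Then $\Pr[G]\ge1-2\sqrt\eta$.

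Let $x$ be the sign vector of a maximum cut, and let $I$ be the indicator that $x$ cuts $e$. Define $f(\bu)=\sum_lx_l\bu_l$, where $l$ ranges over the vertices, and let $c(\bu)$ be $f(\bu)$ clipped to $[-\eta,\eta]$. Since $f(\bv)=\eta x_i$,
\begin{equation}\label{eq:clip}
\N(\bu-\bv)\ge\E\big[I\,|f(\bu)-\eta x_i|\big]\ge\E\big[I\,(\eta-x_ic(\bu))\big]=\eta\,\mathrm{cut}-\E[I\,x_ic(\bu)].
\end{equation}

At most one edge $e'$ has more than half of the mass of $\bu$ on its two labels. If there is such an edge and $x$ cuts it, set $w(\bu)=c(\bu)\sum_{l\in e'}x_l\be_{(e',l)}$. Otherwise set $w(\bu)=0$. On $G$ we have $e'=e$ and $|\bu_{(e,i)}-\bu_{(e,j)}|\le2\sqrt\eta$. So on $G$,
\[
\big|\ip{w(\bu)}{\by-\bu}-I\,x_ic(\bu)\big|\le2\eta^{3/2}.
\]
Outside $G$, the left side is at most $3\eta$. Calibration gives $\E\ip{w(\bu)}{\by-\bu}=0$, and therefore $\E[I\,x_ic(\bu)]\le8\eta^{3/2}$. Together with \eqref{eq:clip}, this proves \eqref{eq:cut}.
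\end{proof}

\end{document}
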